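\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title{Station Keeping of a Submerged Craft in a Time-Varying Navier--Stokes Current at Arbitrary Reynolds Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Station keeping is studied with the usual finite-dimensional hydrodynamic model replaced by the three-dimensional Navier--Stokes equations in the unbounded region around a smooth rigid hull. The craft is actuated by an ideal force and moment. The current is uniform at infinity and has bounded velocity and acceleration. If the current has a net drift, a proportional-derivative law of any stiffness $k>0$, with any nonnegative damping and any bounded additional term, is shown to make the pose error, the velocity, and the kinetic energy of the nearby water uniformly ultimately bounded. The ultimate pose error is $O(k^{-1/2})$ for large $k$. The Reynolds number and the finite initial energy are arbitrary, and the initial attitude error may be anything short of a half turn. Without a net drift, a barrier law keeps a craft that starts in a prescribed neighborhood of the station inside it, at a bounded mean net power. The results apply to every weak solution that satisfies a local energy inequality, and such solutions are shown to exist for all time under locally Lipschitz feedback. The constants obtained are at least exponential in the Reynolds number.
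\end{abstract}

\section{Introduction}

Underwater vehicles that inspect structures, relay communications, or monitor a site must hold their position in moving water for long periods. The current is an unlimited source of energy. A body that is held elastically in a stream can draw on this source, as happens in galloping and vortex-induced vibration, and a position controller holds a vehicle in just this way. The vehicle also deposits energy in its wake, which can act on the hull later. A basic question is therefore whether feedback keeps the motion bounded when the forces come from the fluid equations themselves.

Station keeping controllers are usually analyzed for a lumped model, in which the water is represented by an added mass and a damping function of the instantaneous relative velocity \cite{Fossen,Sorensen}. Walters et al.\ \cite{Walters} treat the coefficients of such a model as unknown, identify them online, and cancel a measured time-varying current. Under rank and gain conditions, they obtain uniformly ultimately bounded (UUB) regulation with a policy that approximates the optimal one for still water. A lumped model of this kind has no wake, so the question above lies outside its scope.

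Less is known for the coupled body-fluid equations. Takahashi, Tucsnak, and Weiss \cite{TTW} stabilize a ball with a spring and a damper in a bounded container, with no current and small initial velocities. Galdi \cite{GaldiSpring} and Bonheure, Galdi, and Gazzola \cite{BGG} study a spring-mounted body that translates in a steady unbounded stream. They show that equilibria exist at every Reynolds number, prove stability below a threshold, and analyze bifurcations above it. For time-periodic streams, time-periodic weak solutions are constructed in \cite{BG,BGP}. The long-time dynamics in a planar channel, where a Poincar\'e inequality is available, are studied in \cite{GPP}. At large Reynolds numbers in an unbounded stream, these results concern particular solutions. A time-uniform bound on the motion from arbitrary initial data does not appear to have been published.

Such a bound is developed in this paper for a craft that translates and rotates freely in a bounded, Lipschitz current with a net drift (Theorem \ref{thm:uub}). The controller needs no hydrodynamic model and no measurement of the current. Two difficulties must be overcome. First, the current supplies energy at a rate proportional to the thrust, which is not bounded in advance. It is shown that the thrust is the derivative of a local impulse, up to lower-order terms and an arbitrarily small multiple of the viscous dissipation. This bounds the mean power, with or without a net drift (Theorem \ref{thm:mean}). Second, the resulting energy bound grows with time, and dissipation does not control energy in an unbounded fluid. It is shown that the current carries this energy away faster than the nonlinear terms can return it. The argument is an induction from large length scales down to a fixed one.

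The first step adapts Hopf's cutoff \cite{Hopf,GaldiBook} to a rotating hull. The second uses the local energy inequality \cite{CKN}, Wolf's treatment of the harmonic pressure \cite{Wolf}, and flux estimates on large balls of the kind found in \cite{Lemarie,BT}. As a by-product, the long-run quadratic cost of a neutrally trimmed craft is within a constant factor of that of any strategy, including one that knows the future current. Exact optimality is not claimed. Free surfaces, walls, and thruster jets are not modeled.

\section{Vehicle Model}

\subsection{Equations of Motion}

The water has unit density and viscosity $\mu>0$. The open ball with radius $r$ and center $x$ is $B_r(x)$, and unmarked spatial integrals are over $\R^3$. A smooth nonincreasing function $\chi$ is fixed, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$.

\begin{assumption}\label{a:hull}
The hull $S_0\subset B_1(0)$ is the closure of a smooth domain with connected complement, and $\int_{S_0}y\,dy=0$. Its density $\rho_0$ is measurable and is bounded above and below by positive constants.
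\end{assumption}

\begin{assumption}\label{a:cur}
The earth-fixed velocity $w(t)\in\R^3$ of the water at infinity is Lipschitz, with $|w|,|\dot w|\le U$.
\end{assumption}

The next assumption is used only for Theorem \ref{thm:uub} and its corollary.

\begin{assumption}\label{a:drift}
There are constants $\kappa\in(0,1]$ and $t_\kappa\ge0$ such that $\left|\int_s^tw\right|\ge\kappa(t-s)$ whenever $t-s\ge t_\kappa$.
\end{assumption}

For example, Assumption \ref{a:drift} holds for any nonzero mean flow plus finitely many tidal constituents of any amplitude. The current may vanish and reverse.

The equations are written in nonrotating axes that translate with the current. In these axes the station is at $Y(t)\triangleq-\int_0^tw$. The hull occupies $S(t)=X(t)+Q(t)S_0$, where $Q\in SO(3)$ and
\begin{equation}
\dot X=V,\qquad \dot Qy=\omega\times Qy\quad\forall y\in\R^3.\label{eq:kin}
\end{equation}
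The position error is $\xi\triangleq X-Y$, so that $\dot\xi=V+w$, and the desired attitude is the identity. Let $\nu\triangleq(V,\omega)$ and $u_B\triangleq V+\omega\times(x-X)$. The velocity $u$ of the water relative to the current vanishes at infinity and satisfies
\begin{equation}
\partial_tu+u\cdot\nabla u-\mu\Delta u+\nabla p=0,\quad\dv u=0\quad\text{outside }S(t),\qquad u=u_B\quad\text{on }S(t).\label{eq:ns}
\end{equation}
The hull obeys the Newton--Euler equations under the fluid stress and an applied load $\tau=(F,T)\in\R^6$, where $F$ is a force and $T$ is a moment about $X$. Gravity and the acceleration of the axes are absorbed in the pressure. This leaves a bounded load on the hull, which is counted as part of $\tau$. That load is zero if the craft is \emph{neutrally trimmed}, i.e., neutrally buoyant with its center of mass at $X$.

\subsection{Solutions}\label{sec:sol}

Let $\rho$ equal $\rho_0(Q^T(x-X))$ on $S(t)$ and $1$ elsewhere. Let $\mathcal V$ be the space of smooth, compactly supported, divergence-free fields on $\R^3$ that are rigid velocity fields on $S_0$. Its $L^2$ closure consists of all divergence-free $L^2$ fields that are rigid on $S_0$.\footnote{This follows from the standard fact that a divergence-free field in $L^2(\R^3)$ that vanishes on $S_0$ is an $L^2$ limit of divergence-free fields in $C_c^\infty(\R^3\setminus S_0)$ \cite[Ch.~III]{GaldiBook}.} The initial velocity $u_0$ is any divergence-free $L^2$ field that is rigid on $S(0)$.

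As in \cite{Serre}, a \emph{weak solution} is a motion (\ref{eq:kin}) together with a divergence-free field $u\in L^\infty_{loc}([0,\infty);L^2)\cap L^2_{loc}([0,\infty);H^1)$ that is weakly continuous in $L^2$, starts from $u_0$, equals $u_B$ on $S(t)$, and satisfies
\begin{equation}
\frac{d}{dt}\int\rho u\cdot\varphi=\int\rho u\cdot(\partial_t\varphi+u\cdot\nabla\varphi)+\mu\int u\cdot\Delta\varphi+\tau\cdot\nu_\varphi\label{eq:weak}
\end{equation}
for all $\varphi=Q\varphi_0(Q^T(x-X))$ with $\varphi_0\in\mathcal V$. Here $\nu_\varphi\in\R^6$ is the linear and angular velocity of $\varphi$ on $S(t)$. By the product rule, (\ref{eq:weak}) extends to linear combinations of such fields with locally Lipschitz time-dependent coefficients.

To localize the energy balance, the pressure away from the hull is needed. For $|x|>3$ and $|y|<3$, let $k_x(y)\triangleq\nabla_y(4\pi|x-y|)^{-1}$ and
\[
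K(x,y)\triangleq\curl_y\left(\chi(|y|)\int_0^1s\,k_x(sy)\times y\,ds\right).
\]
The field $K(x,\cdot)$ is divergence-free, vanishes for $|y|\ge2$, and equals $k_x$ on $B_1(0)$. Moreover, $K$ is harmonic in $x$, and $|\nabla_x^j\nabla_y^lK|\le C_{jl}|x|^{-2-j}$. For $|x-X|>3$, set $K_x(y,t)\triangleq K(x-X,y-X)$ and
\begin{equation}
\varpi\triangleq\int u\cdot K_x\,dy,\qquad z\triangleq\nabla\varpi,\qquad q\triangleq-\int u\cdot(\partial_t+u\cdot\nabla_y+\mu\Delta_y)K_x\,dy.\label{eq:zq}
\end{equation}
Let $\mathcal P\triangleq(-\Delta)^{-1}\dv\dv$, which is a Calder\'on--Zygmund operator, and let $p_0\triangleq\mathcal P(u\otimes u)$ and $\bar p\triangleq p_0+q$.

For a regular finite-energy solution, with $p$ extended by zero, the left side of the momentum equation in (\ref{eq:ns}) is a distribution $f$ on $\R^3$ supported in $S(t)$. Taking the divergence gives $p=p_0+\langle f,K_x\rangle=\bar p+\partial_t\varpi$ for $|x-X|>3$. In that region, therefore,
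\begin{equation}
\partial_t(u+z)+u\cdot\nabla u-\mu\Delta u+\nabla\bar p=0,\qquad\dv z=0,\qquad\Delta z=0.\label{eq:far}
\end{equation}

A weight $\psi\ge0$ on $\R^3\times[0,t_0]$ is called \emph{admissible} if it is smooth in $x$, it and its spatial derivatives are Lipschitz in $t$, it has a constant value $\psi_b(t)$ on $B_4(X(t))$, and it either has compact support or is identically one. Let $\theta\triangleq\psi-\psi_b$ and $m\triangleq u\cdot z+\frac12|z|^2$. Multiply (\ref{eq:far}) by $\theta(u+z)$, integrate, and add $\psi_b$ times the energy balance $\frac{d}{dt}\frac12\int\rho|u|^2+\mu\int|\nabla u|^2=\tau\cdot\nu$. The result is the case of equality in
\begin{equation}
\left[\int\left(\tfrac12\rho\psi|u|^2+\theta m\right)\right]_0^t+\mu\int_0^t\!\!\int\psi|\nabla u|^2\le\int_0^t\left(\psi_b\,\tau\cdot\nu+\mathcal F_1+\mathcal F_2\right),\label{eq:lei}
\end{equation}
where
\begin{align*}
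\mathcal F_1&\triangleq\int\left(\tfrac12|u|^2(\rho\,\partial_t\psi+\mu\Delta\psi+u\cdot\nabla\psi)+\bar p\,u\cdot\nabla\psi\right),\\
\mathcal F_2&\triangleq\int\left(m\,\partial_t\theta+\bar p\,z\cdot\nabla\psi+u\cdot(u\cdot\nabla+\mu\Delta)(\theta z)\right).
\end{align*}

\begin{defn}
A weak solution is \emph{suitable} if, for every admissible weight, (\ref{eq:lei}) holds for almost every $t$.
\end{defn}

This is the local energy inequality of \cite{CKN}, with the pressure term $\partial_t\varpi$ integrated by parts in the manner of \cite{Wolf}. For $\psi\equiv1$ it is the usual energy inequality. Regular finite-energy solutions are suitable, and uniqueness is never used. By weak continuity, upper bounds on local energies that hold for almost every time hold for every time.

\section{Hydrodynamic Impulse}

The following lemma takes the place of a model for the hydrodynamic load. Let
\[
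N\triangleq\|u\|_{L^2(B_8(X))},\qquad D\triangleq\int_{B_2(X)}|\nabla u|^2.
\]
Since $u=u_B$ on the hull, $|\nu|\le CN$ and $|\omega|^2\le CD$. In this section, constants depend only on the hull and $\mu$, unless a subscript indicates otherwise.

\begin{lem}\label{lem:imp}
Provided Assumption \ref{a:hull} holds, for every $\epsilon>0$ and every weak solution there are locally absolutely continuous functions $P(t)\in\R^6$ and $I(t)\in\R^3$ such that
\begin{align}
|P|&\le CN,&|\dot P-\tau|&\le C(N+N^2),\label{eq:P}\\
|I|&\le C_\epsilon N,&|\dot I-F|&\le\epsilon D+C_\epsilon N.\label{eq:I}
\end{align}
\end{lem}

\begin{IEEEproof}
Fix a linear map $\ell:\R^6\to\mathcal V$ that extends each rigid field on $S_0$ to a field supported in $B_2(0)$. For $e\in\R^6$, define $P\cdot e\triangleq\int\rho u\cdot\varphi$ with $\varphi_0=\ell(Q^Te)$, where $Q^T$ acts on both halves of $e$. Then $\nu_\varphi=e$ and $|\partial_t\varphi|\le C|\nu||e|$, so (\ref{eq:weak}) gives (\ref{eq:P}).

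Let $s(y)\triangleq\operatorname{dist}(y,S_0)$. For small $\delta>0$, Hopf's construction \cite[Sec.~III.6]{GaldiBook} provides a smooth function $\gamma$ with values in $[0,1]$ such that $\gamma=1$ near $S_0$, $\gamma=0$ for $s\ge\delta$, and $|\nabla\gamma|\le\delta/s$. For $e\in\R^3$, let $\varphi_{0,e}\triangleq\frac12\curl(\gamma\,e\times y)$. This field equals $e$ on $S_0$, and $|\varphi_{0,e}|\le C\delta|e|/s$ outside $S_0$. Because the centroid is at the origin, $|\int\gamma y\,dy|\le C\delta$. Hence, for every affine field $a+By$,
\begin{equation}
\left|\int\varphi_{0,e}\cdot(a+By)\right|=\frac12\left|\int\gamma\,(e\times y)\cdot\curl(By)\right|\le C\delta|e||B|.\label{eq:aff}
\end{equation}

Let $\varphi^e\triangleq Q\varphi_{0,Q^Te}(Q^T(x-X))$, and define $I\cdot e\triangleq\int\rho u\cdot\varphi^e$. Take $|e|=1$ and $v\triangleq u-u_B$. By (\ref{eq:kin}),
\[
\varphi'\triangleq(\partial_t+u_B\cdot\nabla)\varphi^e=\omega\times\varphi^e-\varphi^{\omega\times e}.
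\]
Both $\varphi'$ and $v$ vanish on $S(t)$. Thus the first term on the right of (\ref{eq:weak}) is
\[
\int u\cdot(\varphi'+v\cdot\nabla\varphi^e)=\int u_B\cdot\varphi'+\int v\cdot\varphi'-\int\varphi^e\cdot(v\cdot\nabla u).
\]
The first integral is at most $C\delta|\omega|^2$ in absolute value, by (\ref{eq:aff}) applied to the affine fields $u_B\times\omega$ and $u_B$. Hardy's inequality, with $s$ now the distance to $S(t)$, gives
\[
\|v/s\|_{L^2(B_2(X)\setminus S(t))}\le C\|\nabla v\|_{L^2(B_2(X))}\le C\sqrt D.
\]
The other two integrals are therefore at most $C\delta D$ in absolute value. The viscous term in (\ref{eq:weak}) is bounded by $C_\delta N$, and $\tau\cdot\nu_{\varphi^e}=F\cdot e$. Taking $\delta$ to be a small multiple of $\min\{\epsilon,1\}$ gives (\ref{eq:I}).
\end{IEEEproof}

\section{Control Policy}

A \emph{potential} is a smooth function $\Phi(\xi,Q)\ge0$ with compact sublevel sets, defined on an open subset $\mathcal O$ of $\R^3\times SO(3)$ that contains the initial pose. Its gradient $\nabla\Phi\in\R^6$ is defined by $\dot\Phi=\nabla\Phi\cdot(\dot\xi,\omega)$. The applied load is taken to be
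\begin{equation}
\tau=-\nabla\Phi+\tau_1,\qquad|\tau_1|\le L(1+|\nu|),\qquad\tau_1\cdot\nu\le L(1+|\nu|),\label{eq:ctrl}
\end{equation}
for some constant $L$. These conditions hold for $\tau_1=-K_d(\dot\xi,\omega)+\tau_2$, where $K_d$ is positive semi-definite, possibly zero, and $\tau_2$ is bounded. The term $\tau_2$ may contain the hydrostatic load, a disturbance, or the saturated output of a learning policy.

The main case is the proportional-derivative law
\begin{equation}
\tau=-k\eta+\tau_1,\qquad\eta\triangleq(\xi,g),\qquad\Phi=k\left(\tfrac12|\xi|^2+\ln(1+|g|^2)\right).\label{eq:pd}
\end{equation}
Here $g$ is the Rodrigues vector of $Q$, which points along the rotation axis and has length $\tan(\alpha/2)$ for a rotation angle $\alpha<\pi$. The attitude potential is that of \cite{Tsiotras}, and satisfies $\frac{d}{dt}\ln(1+|g|^2)=g\cdot\omega$.

\begin{prop}\label{prop:ex}
Let Assumptions \ref{a:hull} and \ref{a:cur} hold, and let $\Phi$ be a potential. Let $\tau_1(t,\xi,Q,\nu)$ satisfy the bounds in (\ref{eq:ctrl}), be measurable in $t$, and be locally Lipschitz in the other variables, uniformly on bounded time intervals. Then, for every initial pose in $\mathcal O$ and every initial velocity $u_0$, the closed loop has a suitable solution on $[0,\infty)$.
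\end{prop}

The proof is given in the Appendix. The analysis below uses only the inequalities in (\ref{eq:ctrl}) along the solution.

From now on, $C$ may also depend on $U$ and $L$, but not on $\Phi$ or on the solution. Fix $\epsilon$ in Lemma \ref{lem:imp} so that $\epsilon U\le\mu/2$, and define the modified potential
\[
G\triangleq\Phi+I\cdot w,\qquad|G-\Phi|\le CN.
\]
If $F_1$ is the force component of $\tau_1$, then $\tau\cdot\nu+\dot\Phi=\tau_1\cdot\nu+(F_1-F)\cdot w$. Therefore,
\begin{equation}
\tau\cdot\nu+\dot G=\tau_1\cdot\nu+F_1\cdot w+(\dot I-F)\cdot w+I\cdot\dot w\le\frac\mu2D+C(1+N).\label{eq:power}
\end{equation}

\section{Stability Analysis}

Let $E\triangleq\frac12\int\rho|u|^2+\Phi$ and $E_0\triangleq E(0)$.

\subsection{Bounded Currents}

\begin{thm}\label{thm:mean}
Provided Assumptions \ref{a:hull} and \ref{a:cur} hold, every suitable solution under (\ref{eq:ctrl}) satisfies
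\begin{equation}
E(t)+\int_0^t\|\nabla u\|_2^2\le C(1+E_0+t),\qquad\int_0^t\tau\cdot\nu\le C(1+E_0+t),\label{eq:mean}
\end{equation}
where $C$ does not depend on the potential.
\end{thm}

\begin{IEEEproof}
Inserting (\ref{eq:power}) into (\ref{eq:lei}) with $\psi\equiv1$ gives
\[
\left[\frac12\int\rho|u|^2+G\right]_0^t+\frac\mu2\int_0^t\|\nabla u\|_2^2\le C\int_0^t(1+N).
\]
By Sobolev's inequality $N\le C\|\nabla u\|_2$, and also $|G-\Phi|\le\frac14\int\rho|u|^2+C$. The first bound follows from Young's inequality. The second follows by integrating (\ref{eq:power}) and using the first.
\end{IEEEproof}

For the barrier $\Phi=|\eta|^2/(\varrho^2-|\eta|^2)$ and $|\eta(0)|<\varrho$, Theorem \ref{thm:mean} shows that the boundary $|\eta|=\varrho$ is never reached. The long-run mean of the net power $\tau\cdot\nu$ is at most $C$, however small $\varrho$ is.

\subsection{Currents with a Net Drift}

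For the law (\ref{eq:pd}), Theorem \ref{thm:mean} still allows the position error and the velocity to grow like $\sqrt t$. The idea for excluding such growth is as follows. A ball of water of radius $R$ around the station has contained the craft only for a time of order $R$, so it has received energy of order $R$. At that energy level, the flux through its boundary during that time is only of order $R^{3/4}$.

Throughout this subsection, Assumptions \ref{a:hull}--\ref{a:drift} hold, the law is (\ref{eq:pd}) with $k\ge k_0>0$, and the solution is suitable. The constant $C$ may also depend on $\kappa$, $t_\kappa$, and $k_0$, but not on $k$. Fix a time $t_0>0$, and define
\begin{gather*}
x_0\triangleq Y(t_0),\qquad B_r\triangleq B_r(x_0),\qquad J_r\triangleq[\max\{0,t_0-r\},t_0],\\
M(r)\triangleq\sup_{J_r}\left(\Phi+\int_{B_r}|u|^2\right)+\int_{J_r}\int_{B_r}|\nabla u|^2.
\end{gather*}
The remaining influence of the initial data is measured by
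\[
\mathcal E(t)\triangleq\begin{cases}E_0,&t<E_0,\\ \int_{|x|\ge\kappa t/2}|u_0|^2,&t\ge E_0.\end{cases}
\]
Note that $\mathcal E(t)\le CE_0$, and that $\mathcal E(t)\to0$ as $t\to\infty$.

\begin{lem}\label{lem:scale}
There is a constant $C_1$, and for each $A\ge1$ a radius $R_0(A)\ge1$, both independent of $t_0$, $k$, and the solution, with the following property. If $R\ge R_0(A)$ and
\begin{equation}
M(r)\le2Ar\qquad\forall r\ge R,\label{eq:hyp}
\end{equation}
then $M(R)\le C_1\left(\mathcal E(t_0)+\sqrt A\,R\right)$.
\end{lem}

\begin{IEEEproof}
In this proof $C$ is independent of $A$, whereas the constant implied by $\lesssim$ may also depend on $A$. Let $\lambda\triangleq8(U+1)/\kappa$. If $t_0\le\lambda R$, the claim follows from (\ref{eq:mean}), since $E_0\le\mathcal E(t_0)+t_0$. Suppose that $t_0>\lambda R$, and write $\sigma\triangleq t_0-t$ and $d\triangleq|x-X(t)|$.

\emph{Step 1: Consequences of (\ref{eq:hyp}).} Let $r\ge R$. On $J_r$, $|\xi|^2\le4Ar/k_0$. Take $R_0\ge t_\kappa$ so large that this implies $|\xi|+8\le\kappa r/4$. Then
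\begin{equation}
B_8(X)\subset B_{(U+1)r}\ \text{ on }J_r,\qquad|X-x_0|\ge\tfrac34\kappa\sigma+8\ \text{ for }\sigma\ge R.\label{eq:geom}
\end{equation}
The Sobolev inequality $\|u\|^2_{L^6(B_r)}\le C\|\nabla u\|^2_{L^2(B_r)}+Cr^{-2}\|u\|^2_{L^2(B_r)}$ and interpolation with $L^2$ give
\begin{equation}
\int_{J_r}\|u\|_{L^6(B_r)}^2\le CAr,\qquad\int_{J_r}\left(\|u\|_{L^3(B_r)}^3+\|u\|_{L^{12/5}(B_r)}^2\right)\lesssim r^{7/4}.\label{eq:leb}
\end{equation}
Define $H\ge1$ by $H^2\triangleq1+\int|u|^2(1+d)^{-9/4}$, so that $|\nu|+N\le CH$. The weight $(1+d)^{-9/4}$ belongs to $L^\infty\cap L^{3/2}$. Outside $B_{2(U+1)r}$, $d\ge|x-x_0|/2$ on $J_r$, so summing (\ref{eq:hyp}) over dyadic shells bounds that part of the integral by $CA$. Hence
\begin{equation}
\sup_{J_r}H^2+\int_{J_r}H^2\le CAr,\qquad\int_{J_r}H^3\lesssim r^{3/2}.\label{eq:H}
\end{equation}
By (\ref{eq:zq}),
\begin{equation}
|z|+d|\nabla z|\le CHd^{-3},\qquad|q|\le CH^2d^{-2}\qquad\text{for }d\ge4.\label{eq:zb}
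\end{equation}
On $B_r\times J_r$, write $p_0=p_1+p_2$ with $p_1\triangleq\mathcal P(\mathbf 1_{B_{2r}}u\otimes u)$. The kernel of $\mathcal P$ is bounded by $C|x|^{-3}$, and $\mathcal P$ is bounded on $L^{3/2}$. A dyadic sum and (\ref{eq:leb}) give
\begin{equation}
|p_2|\lesssim r^{-2},\qquad\int_{J_r}\int_{B_r}|p_0|^{3/2}\lesssim r^{7/4}.\label{eq:pb}
\end{equation}

The energy $\Phi$ stays with the craft and is not carried downstream, so it needs a separate estimate. Let
\[
n\triangleq\left(\frac{\xi}{\sqrt{1+|\xi|^2}},\frac{g}{\sqrt{1+|g|^2}}\right).
\]
The second component is the vector part of the unit quaternion of $Q$. Thus $|n|\le2$ and $|\dot n|\le CH$. By (\ref{eq:pd}),
\[
k\eta\cdot n=(\tau_1+\dot P-\tau)\cdot n+P\cdot\dot n-\frac{d}{dt}(P\cdot n),
\]
so (\ref{eq:P}) and (\ref{eq:H}) give $\int_{J_r}k\eta\cdot n\lesssim r$. Since $\ln(1+s)\le s/\sqrt{1+s}$ for $s\ge0$,
\[
\Phi\le\sqrt{1+|\xi|^2}\,k\eta\cdot n\lesssim r^{1/2}k\eta\cdot n\quad\text{on }J_r.
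\]
Together with $\Phi\lesssim r$, this gives $\int_{J_r}\Phi^2\lesssim r^{5/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}
\int_{J_r}H\Phi\lesssim r^{7/4}.\label{eq:vir}
\end{equation}

\emph{Step 2: The weight.} Define
\[
\zeta\triangleq\chi\left(\frac{|x-x_0|}{(U+1)R+\kappa\sigma/8}\right),\qquad\psi_b\triangleq\zeta^8(X(t),t),\qquad\psi\triangleq\zeta^8+\chi(d/4)\left(\psi_b-\zeta^8\right).
\]
This weight is admissible, and $\partial_t\zeta\le0$. By (\ref{eq:geom}), it has the following properties.
\begin{itemize}
\item For $\sigma\le R$, $\psi=1$ on $B_R$ and $\psi_b=1$.
\item For $\sigma\le\lambda R$, $\psi$ vanishes outside $B_{\lambda R}$.
\item For $\sigma\ge\lambda R$, $\psi_b=0$ and $\psi=\theta=\zeta^8$. This function vanishes outside $B_{\kappa\sigma/2}$, and $d\ge\kappa\sigma/4+8$ on its support.
\end{itemize}
Since $|x_0|\ge\kappa t_0$, the last property gives $\int\psi(\cdot,0)|u_0|^2\le C\mathcal E(t_0)$. Let
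\[
b\triangleq1+\sup_{[0,t_0]}\left(\psi_b\Phi+\int\psi|u|^2\right)+\int_0^{t_0}\!\!\int\psi|\nabla u|^2.
\]
Then $M(R)\le b<\infty$. Multiply (\ref{eq:power}) by $\psi_b$, insert the result into (\ref{eq:lei}), and integrate $\psi_b\dot G$ by parts. The dissipation term is absorbed because $\psi_bD\le\int\psi|\nabla u|^2$. The terms $\psi_b|G-\Phi|$ and $\int\psi_b(1+N)\,dt$ are at most $C\sqrt AR$, by (\ref{eq:H}) with $r=\lambda R$. Consequently,
\begin{equation}
b\le C\left(\mathcal E(t_0)+\sqrt AR+Z\right),\qquad Z\triangleq\sup_{[0,t_0]}\int|\theta m|+\int_0^{t_0}\left(|\dot\psi_bG|+\mathcal F_1^++|\mathcal F_2|\right),\label{eq:b}
\end{equation}
where $\mathcal F_1^+$ is the positive part of $\mathcal F_1$.

\emph{Step 3: The recent past, $\sigma\le r\triangleq\lambda R$.} On $B_8(X)$, $|\psi_b-\zeta^8|\lesssim1/r$. It follows that
\[
|\nabla\psi|\lesssim\frac1r,\qquad|\Delta\psi|\lesssim\frac{\mathbf 1_{B_r}}{r^2}+\frac{\mathbf 1_{\{d<8\}}}r,\qquad|\partial_t\psi|+|\dot\psi_b|\lesssim\frac Hr,\qquad|\theta|\lesssim\min\left\{1,\frac dr\right\}.
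\]
In addition, $\partial_t\psi\le0$ for $d>8$, and $\theta=0$ for $d<4$. Since $d^{-2}$ is square integrable on $\{d\ge4\}$, (\ref{eq:zb}) gives
\[
\mathcal F_1^+\lesssim\frac1r\left(H^3+r^{1/2}H^2+\int_{B_r}\left(|u|^3+|p_0|^{3/2}\right)\right).
\]
By the Cauchy--Schwarz inequality, $\int_{d\ge4}|u|d^{-11/4}\le CH$, and hence $\int_{d\ge4}d^{1/4}|m|\le CH^2$. Because $|\theta|\lesssim(d/r)^{1/4}$, this gives
\[
\int|\theta m|\lesssim r^{-1/4}H^2\lesssim r^{3/4}.
\]
Furthermore, $\|z\|_{L^3(\{d\ge4\})}\le CH$ and, since $\Delta z=0$, $|\nabla(\theta z)|+|\Delta(\theta z)|\lesssim Hd^{-3}/r$. Therefore,
\[
|\mathcal F_2|\lesssim\frac1r\left(H^3+\int_{B_r}|p_0|^{3/2}\right),\qquad|\dot\psi_bG|\lesssim\frac{H\Phi+H^2}r.
\]
By (\ref{eq:leb}), (\ref{eq:H}), (\ref{eq:pb}), and (\ref{eq:vir}), the contribution of this time interval to $Z$ is $\lesssim R^{3/4}$.

\emph{Step 4: The distant past.} The bound of Step 3 grows with the scale and cannot be summed over larger scales. The flux is instead compared with $b$. Consider the times $t\ge0$ with $r/2\le\sigma\le r$, where $r=2^j\lambda R$ and $j\ge1$. In this step, $\iint$ denotes integration over these times and over the support of $\zeta$, which lies in $B_r$. There,
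\[
d\gtrsim r,\qquad|\nabla\psi|\lesssim\zeta^7/r,\qquad|\Delta\psi|\lesssim\zeta^6/r^2,\qquad0\le-\partial_t\psi\lesssim1/r.
\]
Let $h\triangleq\zeta^4u$. Then $\|h\|_2^2\le b$, and Sobolev's inequality with (\ref{eq:hyp}) gives $\int\|h\|_6^2\,dt\lesssim b$. By interpolation, $\iint|h|^3\lesssim b^{3/2}r^{1/4}$. The convective flux is thus controlled by
\begin{equation}
\frac1r\iint\zeta^7|u|^3\le\frac1r\left(\iint|h|^3\right)^{7/12}\left(\iint|u|^3\right)^{5/12}\lesssim b^{7/8}r^{-1/8}.\label{eq:cub}
\end{equation}

The flux due to $p_1$ is controlled by $r^{-1}\iint|h||\zeta^3p_1|$. Write $\zeta^3p_1=\mathcal P(\zeta^3u\otimes u)+p_c$. Since
\[
\|\mathcal P(\zeta^3u\otimes u)\|_{3/2}\le C\|h\|_3^{3/4}\|u\|_{L^3(B_r)}^{5/4},
\]
the first part obeys the bound in (\ref{eq:cub}). The function $\zeta^3$ has Lipschitz constant $\lesssim1/r$, so the commutator $p_c$ satisfies
\[
|p_c(x)|\lesssim\frac1r\int_{B_{2r}}\frac{|u(x')|^2}{|x-x'|^2}\,dx'.
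\]
The Hardy--Littlewood--Sobolev inequality gives $\|p_c\|_2\lesssim r^{-1}\|u\|^2_{L^{12/5}(B_{2r})}$. By (\ref{eq:leb}), $r^{-1}\iint|h||p_c|\lesssim b^{1/2}r^{-1/4}$.

On the support of $\zeta$, $|p_2|+|q|\lesssim H^2r^{-2}$. The term with $\partial_t\psi$ is nonpositive, and the other terms of $\mathcal F_1$ are controlled by
\[
\frac1r\iint(|p_2|+|q|)|h|+\frac1{r^2}\iint|h||u|\lesssim b^{1/2}r^{-1/2}.
\]

For $\mathcal F_2$, (\ref{eq:H}) and (\ref{eq:zb}) give $|z|+r|\nabla(\theta z)|+r^2|\Delta(\theta z)|\lesssim r^{-5/2}$ on the support of $\zeta$. Also $\int_{B_r}|u|^2\lesssim r$, $\int_{B_r}|u|\lesssim r^2$, and, by (\ref{eq:pb}) and H\"older's inequality, $\iint|\bar p|\lesssim r^{5/2}$. On this time interval, therefore,
\[
\sup_t\int|\theta m|+\int|\mathcal F_2|\,dt\lesssim r^{-1/2}.
\]

Since $b\ge1$, the interval contributes $\lesssim br^{-1/8}$ to $Z$. Summing over $j$ and adding Step 3 gives
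\[
Z\lesssim R^{3/4}+bR^{-1/8}.
\]
If $R_0(A)$ is large enough, the term $CZ$ in (\ref{eq:b}) is at most $R+b/2$, and the lemma follows.
\end{IEEEproof}

\begin{thm}\label{thm:uub}
Let Assumptions \ref{a:hull}--\ref{a:drift} hold. Let the law (\ref{eq:pd}) be applied with $k\ge k_0>0$, with $\tau_1$ as in (\ref{eq:ctrl}), and with an initial rotation angle less than $\pi$. Then every suitable solution satisfies, for all $t\ge0$ and $r\ge1$,
\begin{equation}
\Phi(t)+|\nu(t)|^2\le C\left(1+\mathcal E(t)\right),\qquad\int_{B_r(Y(t))}|u(t)|^2\le C\left(r+\mathcal E(t)\right).\label{eq:uub}
\end{equation}
The constant $C$ depends only on the hull, $\mu$, $U$, $\kappa$, $t_\kappa$, $L$, and $k_0$. In particular, $\eta$, $\nu$, and $\tau$ are bounded on $[0,\infty)$, and, for all such initial data,
\[
\limsup_{t\to\infty}|\xi|^2\le\frac{2C}k,\qquad\limsup_{t\to\infty}|g|^2\le e^{C/k}-1,\qquad\limsup_{t\to\infty}|\nu|^2\le C.
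\]
\end{thm}

\begin{IEEEproof}
The case $t=0$ is immediate, so fix $t_0>0$. Let $A\triangleq\max\{1,4C_1^2\}$ and $R_*\triangleq\max\{R_0(A),\mathcal E(t_0)\}$. By Theorem \ref{thm:mean}, $M$ is a bounded function of $r$. Hence there is an $R'\ge R_*$ such that $M(r)\le Ar$ for all $r\ge R'$.

Let $R\ge\max\{R'/2,R_*\}$. Since $M$ is nondecreasing, $M(r)\le M(2r)\le2Ar$ for all $r\ge R$. Lemma \ref{lem:scale} then gives $M(R)\le2C_1\sqrt AR\le AR$. Thus $R'$ can be replaced by $\max\{R'/2,R_*\}$. After finitely many repetitions,
\[
M(r)\le Ar\qquad\forall r\ge R_*.
\]
This proves the bounds on $\Phi$ and on the local energy at time $t_0$. By (\ref{eq:geom}), $|\nu(t_0)|^2\le CN(t_0)^2\le CM((U+1)R_*)$, which completes (\ref{eq:uub}). The other claims follow from $\mathcal E(t)\le CE_0$ and $\mathcal E(t)\to0$.
\end{IEEEproof}

\begin{rem}
The ultimate bound is independent of the initial data. The time needed to reach it depends on $E_0$ and on the spatial tail of $u_0$, since an eddy that starts far upstream arrives late. The bound is qualitative: Hopf's cutoff with $\delta$ of order $\mu/U$ has derivatives that are exponentially large in $U/\mu$, and $C$ inherits this growth.
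\end{rem}

\section{Cost of Station Keeping}

For a neutrally trimmed craft, $\tau$ is exactly the commanded force and moment. Consider the quadratic cost
\[
\mathcal J(t)\triangleq\int_0^t\left(|\eta|^2+|\dot\xi|^2+|\omega|^2+|\tau|^2\right).
\]
It has the form used in \cite{Walters}, except that the entire thrust is charged, including the part that opposes the current. Other positive definite weights change only the constant below.

\begin{cor}
Let the craft be neutrally trimmed, and let the hypotheses of Theorem \ref{thm:uub} hold. Let $\mathcal J^*$ be the cost of any suitable solution in the same current, driven by any $\tau^*\in L^2_{loc}([0,\infty))$, causal or not. Then
\[
\limsup_{t\to\infty}\frac{\mathcal J(t)}t\le\Lambda\liminf_{t\to\infty}\frac{\mathcal J^*(t)}t,
\]
where $\Lambda$ depends only on $k$ and the parameters listed in Theorem \ref{thm:uub}.
\end{cor}

\begin{IEEEproof}
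By Theorem \ref{thm:uub}, the left side is bounded in terms of these parameters. For the competitor, $|\nu^*|\le C\|\nabla u^*\|_2$. The energy inequality and Young's inequality then give $\int_0^t|\nu^*|^2\le C\|u_0^*\|_2^2+C\int_0^t|\tau^*|^2$. Since $w=\dot\xi^*-V^*$, Assumption \ref{a:drift} implies, for $t\ge t_\kappa$,
\[
\kappa^2t\le\int_0^t|w|^2\le C\|u_0^*\|_2^2+C\mathcal J^*(t).
\]
Hence $\liminf\mathcal J^*(t)/t\ge\kappa^2/C$.
\end{IEEEproof}

\section{Conclusion}

Proportional-derivative feedback has been shown to hold a fully actuated rigid craft near its station in an unbounded three-dimensional Navier--Stokes fluid. The result covers every suitable solution at every Reynolds number, provided the current is bounded, is Lipschitz, and has a net drift. Viscosity near the hull limits the power that the current can supply, and the drift removes the energy left in the wake. A bounded adaptive or learning term can be added without losing the guarantee. Whether the linear law gives ultimate boundedness in a current with no net drift, and whether the constants can be made polynomial in the Reynolds number, are not settled here.

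\appendices
\section{Existence of Suitable Solutions}

Proposition \ref{prop:ex} is proved by smoothing the convecting velocity, following Leray, and penalizing nonrigid motion in the hull, as in \cite{BCM}.

\emph{Truncation of the potential.} Let $\bar\Phi(t)\triangleq2C(1+E_0+t)$, with $C\ge1$ from (\ref{eq:mean}). Replace $\nabla\Phi$ by $\chi(\Phi/\bar\Phi)\nabla\Phi$, extended by zero outside $\mathcal O$. A suitable solution of the modified problem solves the original one until $\Phi$ first reaches $\bar\Phi$. Up to that time, the proof of Theorem \ref{thm:mean} gives $\Phi\le\bar\Phi/2$. Since the pose is continuous, that time never occurs. It therefore suffices to treat a locally Lipschitz feedback with $|\tau|\le C_{t_0}(1+|\nu|)$ on each interval $[0,t_0]$.

\emph{Approximate solutions.} For a general field $u$, let $u_B$ be its $L^2(S)$-orthogonal projection onto rigid fields, and let $\nu=(V,\omega)$ be the coefficients of $u_B$. Let $\Pi_n$ be the $L^2$-orthogonal projection onto the span of the first $n$ members of an $L^2$-dense sequence of divergence-free fields in $C_c^\infty(\R^3\setminus S_0)$. In coordinates fixed to the hull, and with $\ell$ as in Lemma \ref{lem:imp}, define
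\[
\beta\triangleq\ell(\nu)+\Pi_n(u-\ell(\nu)).
\]
The field $\beta$ is smooth, compactly supported, divergence-free, and equal to $u_B$ on $S$. It satisfies $\|\beta\|_2\le C\|u\|_2$ and $\|\beta\|_\infty\le C_n\|u\|_2$. Let $f_\tau$ be the rigid field on $S$ with resultant force and moment $\tau$. Consider (\ref{eq:kin}) together with
\begin{equation}
\rho(\partial_tu+\beta\cdot\nabla u)-\mu\Delta u+\nabla p=\mathbf 1_S\left(f_\tau-n(u-u_B)\right),\qquad\dv u=0\quad\text{in }\R^3,\label{eq:app}
\end{equation}
with $u_0$ mollified at scale $1/n$. Since $\partial_t\rho+\dv(\rho\beta)=0$, testing with $u$ gives
\begin{equation}
\frac d{dt}\frac12\int\rho|u|^2+\mu\|\nabla u\|_2^2+n\|u-u_B\|_{L^2(S)}^2=\tau\cdot\nu.\label{eq:appE}
\end{equation}
By Gronwall's inequality, on $[0,t_0]$ the velocity is bounded in $L^\infty L^2\cap L^2H^1$ independently of $n$, and $\int\|u-u_B\|^2_{L^2(S)}dt=O(1/n)$.

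To solve (\ref{eq:app}) for fixed $n$, project it onto divergence-free fields with Fourier support in a ball. The projected mass operator is uniformly positive, and the result is a locally Lipschitz ordinary differential equation for $(u,X,Q)$. Its solution satisfies (\ref{eq:appE}) and is therefore global. Testing with $\partial_tu$ and using the bound on $\|\beta\|_\infty$ bounds $\partial_tu$ in $L^2L^2$, uniformly in the Fourier cutoff. The Aubin--Lions lemma allows that cutoff to be removed. This yields a solution $u_n$ of (\ref{eq:app}) with $\partial_tu_n\in L^2L^2$, and hence with $\Delta u_n,\nabla p_n\in L^2L^2$.

This regularity justifies the calculation in Section \ref{sec:sol}. Thus $u_n$ satisfies (\ref{eq:weak}) and (\ref{eq:lei}), with $u\cdot\nabla$ replaced by $\beta_n\cdot\nabla$ throughout and with $p_{0,n}=\mathcal P(\beta_n\otimes u_n)$. The penalty is orthogonal to the test fields in (\ref{eq:weak}) and has the favorable sign in (\ref{eq:lei}). It is enough here that $\psi$ be constant on $B_{7/2}(X_n)$.

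\emph{Compactness.} The velocities $\nu_n$ are bounded, so $(X_n,Q_n)$ converges uniformly along a subsequence. Let $\tilde u_n(y,t)\triangleq Q_n^Tu_n(X_n+Q_ny,t)$, extend $\rho_0$ by $1$, and let $\{\varphi_i\}$ be $L^2$-dense in $\mathcal V$. By (\ref{eq:weak}), each function $\int\rho_0\tilde u_n\cdot\varphi_i$ is Lipschitz in time, uniformly in $n$. Along a further subsequence, each of them converges uniformly.

For all $r,\delta>0$ there is an integer $j$ such that every divergence-free $v\in H^1$ satisfies
\[
\|v\|_{L^2(B_r(0))}\le\delta\|v\|_{H^1}+j\left(\|v-v_B\|_{L^2(S_0)}+\sum_{i\le j}\left|\int\rho_0v\cdot\varphi_i\right|\right).
\]
Otherwise, Rellich's theorem would produce a nonzero divergence-free field that is rigid on $S_0$ and orthogonal to $\mathcal V$ in $L^2(\rho_0\,dy)$. This is impossible, because such a field lies in the closure of $\mathcal V$. Applying the inequality to differences of the $\tilde u_n$ shows that they form a Cauchy sequence in $L^2L^2_{loc}$. By interpolation, $u_n\to u$ in $L^2L^4_{loc}$. Along a subsequence, $u_n(t)\to u(t)$ in $L^2_{loc}$ and $\nu_n(t)\to\nu(t)$ for almost every $t$. The limit is rigid on $S(t)$.

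\emph{Passage to the limit.} The projections $\Pi_n$ converge strongly, and their limit fixes every divergence-free field that vanishes on $S_0$. Hence $\beta_n\to u$ weakly-$*$ in $L^\infty L^2$. The products $\beta_n\otimes u_n$ are bounded in $L^2L^{3/2}$ and converge weakly to $u\otimes u$, so $p_{0,n}\to p_0$ weakly in that space. On $\{d\ge4\}$, $z_n\to z$ strongly and $q_n\to q$ weakly in $L^2L^2$, with uniform bounds of order $d^{-3}$ and $d^{-2}$, respectively. The derivatives of $z_n$ converge in the same way as $z_n$.

A weight that is admissible for the limit is constant on $B_{7/2}(X_n)$ for large $n$. Every term of $\mathcal F_1$ and $\mathcal F_2$ contains at most one of the weakly convergent factors $\beta_n$, $p_{0,n}$, and $q_n$. The other factors converge strongly on bounded sets, and the decay of $z_n$ makes the tails uniformly small. These terms therefore converge, as do $\int\psi_b\tau_n\cdot\nu_n\,dt$, the initial terms, and, for almost every $t$, $\int\theta m_n$. The remaining terms on the left of (\ref{eq:lei}) are lower semicontinuous. Thus (\ref{eq:lei}) holds in the limit. The same convergences give (\ref{eq:kin}) and (\ref{eq:weak}), and the latter gives a weakly continuous representative with initial value $u_0$. A diagonal argument in $t_0$ completes the proof.\hfill$\blacksquare$

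\end{document}
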